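# AUDITED HILBERT SPLIT: THE MINIMAX COST OF REPRESENTATIVE SPLITTING FOR BLACK-BOX MODEL ASSESSMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert Split, SPlit, and Twinning aim to make the test set closely resemble the training set. This makes the two sets dependent, so the usual holdout guarantee no longer applies. We determine how much of that guarantee can be recovered. The rows are i.i.d. in $[0,1]^d$ with $d\ge2$, losses are bounded, and the evaluator sees the data and the fitted model but not the training procedure. For every imbalance budget down to the order attained by Hilbert stratification, we find the minimax error of risk estimation and of model selection, over all splitters and all evaluators, up to constants depending on $d$. With $n$ rows, a fixed test fraction, and the Hilbert rate for Lipschitz summaries, this error is $n^{-d/(2d+4)}$. The randomized Hilbert design itself admits no uniformly consistent risk estimator. Drawing a vanishing fraction of its test set from coarser strata keeps its balance rate and attains the optimum for every distribution and learner.

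## 1 INTRODUCTION

A randomly chosen test set of size $m$ estimates the risk of a fitted model to order $m^{-1/2}$. For i.i.d. rows and a bounded loss, this holds whatever the distribution and however the model was trained. The guarantee rests on independence of the two sets, and independence also leaves chance differences between them.

Representative splitters reduce those differences. SPlit (Joseph & Vakayil, 2022) and Twinning (Vakayil & Joseph, 2022) target the energy distance. Hilbert Split (Anonymous Authors, 2026) sorts the rows along a space-filling curve and takes one test row from each short stratum. Its authors set two goals.

1. **Representation.** Test and training averages should agree. For random selection within strata and a *fixed* Lipschitz summary, they bound the variance of the difference by order $m^{-1-2/d}$.
2. **Valid assessment.** The test error should not flatter the fitted model. They address this with a separation rule and support it by experiments.

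The variance bound does not give the second goal, because the loss of a fitted model depends on the split. We ask whether both goals can be met, and at what cost.

The answer is a sharp tradeoff. Suppose the test fraction is fixed and the mean squared imbalance of Lipschitz summaries must be at most of order $\eta/n$, where $n^{-2/d}\lesssim\eta\le1$. The best error that can be guaranteed for all distributions and learners is then of order

$$n^{-1/2}\,\eta^{-d/(2d+4)} .$$

The lower bound covers every splitter and every use of the data by an evaluator who is not told how the model was produced. In particular, no separation rule or reweighting avoids it. The upper bound comes from stratifying twice along the same Hilbert order, first coarsely and then finely, and reporting the average loss on the rows drawn in the coarse pass.

Related work treats the two goals separately. The balance rate of Hilbert stratification builds on He & Owen (2016), Gerber et al. (2019), and Li et al. (2022). Cytrynbaum (2026) shows that this rate is minimax for Hölder functions among designs with assignment probability one half. On the assessment side, Joseph & Vakayil (2022) raise the possibility that their split biases the test error and examine it by simulation. Parker et al. (2007) and Xu & Goodacre (2018) document biases caused by the splitting scheme, and Moscovich & Rosset (2022) analyze bias from shared preprocessing. Adaptive data analysis studies dependence created by repeated queries (Hardt & Ullman, 2014; Dwork et al., 2015). Here the splitter creates the dependence before any query is made. We know of no earlier published minimax rate for assessment under a balance constraint.

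Section 2 states the tradeoff. Section 3 explains the lower bound, and section 4 gives the algorithm that matches it. Section 5 compares splitting rules, including the unmodified Hilbert design.

## 2 STATISTICAL LIMITS OF REPRESENTATIVE SPLITTING

Let $D_1,\dots,D_n$ be i.i.d. from an unknown law $P$ on $[0,1]^d$, with $d\ge2$. A row may include the response. Fix $1\le m\le n/2$ and put $\rho=m/n$. A *splitter* $\mathsf S$ is any measurable rule, deterministic or randomized, that reads the data and returns a test set $T$ of size $m$. The training set is $R=T^c$.

Write $\Delta_\phi=\bar\phi_T-\bar\phi_R$ for the difference between the two averages of a summary $\phi$. If $\nu$ is the difference between the two empirical measures, the energy distance is $\mathcal E(T,R)=-\iint\|x-y\|\,d\nu(x)\,d\nu(y)$. We measure imbalance by either of two criteria, each with its own exponent $\beta\le1$:

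$$\text{(H)}\qquad V(\mathsf S)=\sup_P\ \sup_{\phi\in\mathcal H_\alpha}\mathbb E\,\Delta_\phi^2,\qquad \beta=2\alpha/d,$$

$$\text{(E)}\qquad V(\mathsf S)=\sup_P\ \mathbb E\,\mathcal E(T,R),\qquad \beta=1/d .$$

Here $0<\alpha\le1$, and $\mathcal H_\alpha$ consists of the functions with $|\phi(x)-\phi(y)|\le\|x-y\|^\alpha$. Expectations are over both the data and the split.

### 2.1 ASSESSMENT AND SELECTION

A *learner* maps the training rows, with private randomness, to $J\ge1$ fitted models. We identify these with their loss functions $\ell_1,\dots,\ell_J:[0,1]^d\to[0,1]$. Their risks are $P\ell_j=\int\ell_j\,dP$. An *evaluator* sees all the data, the split, the splitter's random choices, and the entire loss functions. It is not told which learner was used.

For $J=1$, the evaluator returns an estimate $\widehat L$, and its error is $|\widehat L-P\ell_1|$. For $J\ge2$, it returns an index $\widehat\jmath$, and its error is $P\ell_{\widehat\jmath}-\min_jP\ell_j$. Define

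$$\varepsilon_J(\mathsf S,\delta)=\inf\big\{\epsilon:\ \text{some evaluator has }\mathbb P(\text{error}>\epsilon)\le\delta\text{ for all }P\text{ and all learners}\big\},$$

$$\varepsilon_J^*(v,\delta)=\inf\{\varepsilon_J(\mathsf S,\delta):V(\mathsf S)\le v\}.$$

Throughout, $0<\delta\le1/20$, $u=\log(J/\delta)$, and $C_d=96(d+3)$.

### 2.2 THE MINIMAX TRADEOFF

**Theorem 2.1 (Balance versus assessment).** *Under either criterion, for all $n,m,J,\delta$ as above and all $v\ge C_d\,m^{-1-\beta}$,*

$$\varepsilon_J^*(v,\delta)^2\ \asymp\ \min\left\{1,\ \frac um+\frac1n\Big(\frac{nu}{m^2v}\Big)^{1/(1+\beta)}\right\},\tag{1}$$

*with constants depending only on $d$. Algorithm 1 attains the upper bound. The lower bound holds for every $v>0$ and uses only densities between $1/2$ and $3/2$.*

The term $u/m$ is the cost of an ordinary holdout. The other term is the cost of balance. Substituting the smallest budget in the theorem gives the following.

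**Corollary 2.2 (Cost of the Hilbert rate).** *Fix $d,J,\delta$ and let $v=C_d\,m^{-1-\beta}$. Then*

$$\varepsilon_J^*(v,\delta)^2\asymp\frac1m\Big\{1+(m^2/n)^{\beta/(1+\beta)}\Big\}.$$

*The accuracy of a random split can therefore be retained if and only if $m=O(\sqrt n)$. For $m\asymp n$, the minimax error is of order $n^{-d/(2d+4)}$ for Lipschitz summaries and $n^{-d/(2d+2)}$ for the energy distance.*

A polynomial cost remains even when the fitted losses belong to the class that the split balances.

**Theorem 2.3 (Lipschitz losses).** *Use criterion (H) with $\alpha=1$ and $d\ge3$, and allow only learners whose losses are 1-Lipschitz. Let $\rho\ge\rho_0>0$ and $v=C_d\,\eta/m$, where $m^{-2/d}\le\eta\le1$. Then*

$$\varepsilon_J^*(v,\delta)\asymp n^{-1/2}\,\eta^{-(d-2)/(2d+4)},$$

*with constants depending on $d,\rho_0,J,\delta$.*

Improving the balance of fixed Lipschitz summaries thus worsens the worst-case assessment of fitted Lipschitz losses. All proofs are in appendix A.

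## 3 WHY BALANCE HIDES OVERFITTING

A test set exposes overfitting because it carries information that the learner lacks. Balance passes this information to the learner. If the training set nearly determines the sufficient statistics of the full sample, the learner can nearly draw from the full-data posterior. Given the data, such a draw has almost the same law as the true parameter. The evaluator then cannot distinguish a good model fixed in advance from one fitted to noise.

To make this precise, let $\mu$ be a probability measure. Let $\psi_1,\dots,\psi_K$ have disjoint supports and values in $[-1,1]$. Assume that each is symmetrically distributed under $\mu$, with $\int\psi_j^2\,d\mu=c_\psi/K$. For $0<\sigma\le1/2$ and $\theta,w\in\{\pm1\}^K$, set

$$dP_\theta=\Big(1+\sigma\sum_j\theta_j\psi_j\Big)d\mu,\qquad \ell_w=\frac12\Big(1-\sum_jw_j\psi_j\Big).\tag{2}$$

The sufficient statistics are

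$$\Lambda_j=\sum_{i=1}^n\lambda_j(D_i),\qquad\lambda_j=\operatorname{artanh}(\sigma\psi_j).$$

Let $\Lambda'\in\mathbb R^K$ be any statistic of the training rows. The associated *histogram learner* draws independent signs with $\mathbb Ew_j=\tanh\Lambda'_j$ and returns $\ell_w$.

**Lemma 3.1 (Imitation).** *Suppose that a splitter $\mathsf S$ and a statistic $\Lambda'$ satisfy*

$$K\ge64u,\qquad n\sigma^2\le K/5000,\qquad\max_\theta\mathbb E_\theta\|\Lambda-\Lambda'\|^2\le u/80 .$$

*Then $\varepsilon_J(\mathsf S,\delta)\ge c_\psi\sigma/8$.*

The proof uses only fixed models, which ignore the data, and the histogram learner, which does not know $\theta$. The family (2) is Assouad's hypercube (see Tsybakov, 2009). Posterior uncertainty also underlies the adaptive-query lower bounds of Elder (2016).

The lemma explains the exponent in (1). Take the $\psi_j$ to be bumps on a regular grid, and let $\Lambda'_j$ be $n$ times the training average of $\lambda_j$. Balance bounds $\mathbb E\|\Lambda-\Lambda'\|^2$ by order $\sigma^2K^\beta m^2v$. We can therefore take

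$$\sigma^2\asymp\min\Big\{\frac Kn,\ \frac{u}{m^2vK^\beta}\Big\}.$$

Equating the two terms gives the cost of balance.

## 4 ALGORITHM OF AUDITED HILBERT SPLIT

Let $H_d:[0,1]\to[0,1]^d$ be the Hilbert curve and $h_d$ a measurable right inverse. The map $h_d$ sends Lebesgue measure to the uniform law, and

$$\|x-y\|\le2\sqrt{d+3}\,|h_d(x)-h_d(y)|^{1/d}\tag{3}$$

(He & Owen, 2016; Gerber et al., 2019). We sort rows by $h_d$ and break ties with independent uniform keys. The first stage draws an *audit set* from long blocks. The second completes the test set from short strata.

### 4.1 COARSE AUDIT STRATA

Choose an integer $t\ge2$ such that $M=\lfloor n/t\rfloor$ lies in $[1,m]$, and choose $1\le K\le M$. Write $M=b_1+\dots+b_K$ with each $b_j\in\{\lfloor M/K\rfloor,\lceil M/K\rceil\}$.

Withhold $n-tM$ uniformly chosen rows from this stage only. Sort the others and cut them into consecutive blocks of sizes $tb_1,\dots,tb_K$. From block $j$, draw $b_j$ rows uniformly without replacement, independently across blocks. These $M$ rows form the audit set $A$.

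### 4.2 SEQUENTIAL COMPLETION

If $M<m$, sort the $n-M$ rows outside $A$ and put $\rho'=(m-M)/(n-M)\le1/2$. We select one row per stratum. To allow arbitrary sizes, we use Deville's systematic sampling (see Chauvet, 2012).

Let $x_{bi}$ be the length of $((i-1)\rho',i\rho']\cap(b-1,b]$, for $b=1,\dots,m-M$. Stratum $b$ consists of the ranks $i$ with $x_{bi}>0$. Draw $Y_1$ from the distribution $x_{1\cdot}$, and continue as follows.

- If strata $b$ and $b+1$ share no rank, draw $Y_{b+1}$ independently from $x_{b+1,\cdot}$.
- If they share rank $i$, set $Y_{b+1}=i$ with probability $\mathbf 1\{Y_b\ne i\}\,x_{b+1,i}/(1-x_{bi})$. Otherwise draw it from the other ranks of stratum $b+1$, in proportion to $x_{b+1,\cdot}$.

By induction, $Y_b$ has law $x_{b\cdot}$. The selected ranks are distinct, so each remaining row is selected with probability $\rho'$.

**Algorithm 1** Audited Hilbert Split

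**Require:** data, test size $m$, integers $t$ and $K$

1. Draw the audit set $A$ from $K$ Hilbert blocks.
2. Draw $Y_1,\dots,Y_{m-M}$ from the rows outside $A$.
3. Put all selected rows in $T$, and train on $R=T^c$.
4. Report $\widehat L_j=M^{-1}\sum_{i\in A}\ell_j(D_i)$. To select a model, minimize $\widehat L_j$.

**Theorem 4.1 (Finite-sample guarantees).** *Algorithm 1 has the following properties.*

*(a) For every fixed dataset, each row enters $T$ with probability $\rho$. Both $\sup_{\phi\in\mathcal H_\alpha}\mathbb E\Delta_\phi^2$ and $\mathbb E\,\mathcal E(T,R)$ are at most*

$$48(d+3)\,\frac{m^{1-\beta}+MK^{-\beta}}{m^2},\tag{4}$$

*each with its own value of $\beta$.*

*(b) For i.i.d. rows from any $P$ and for any learner, with probability at least $1-\delta$,*

$$\max_{j\le J}|\widehat L_j-P\ell_j|\le3\sqrt{\frac{\log(4J/\delta)}M}+3\sqrt{\frac Kn}.\tag{5}$$

*(c) Bound (5) still holds if the losses depend on further coordinates not used in the ordering, or if step 2 is replaced by any rule that reads only the rows outside $A$. If the ordering is chosen from the data among $G$ fixed candidates, it holds with $JG$ in place of $J$.*

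The last term in (5) is governed by $K/n$ and not by $K/M$, because the block boundaries are estimated from nearly the whole sample. This allows many blocks even when the audit is small. Part (c) permits response-driven variable selection on a fixed scale: choosing $a$ of $p$ predictors adds $\log\binom pa$ to the logarithm.

## 5 COMPARISON OF SPLITTING RULES

The audit cannot be replaced by a better analysis of the usual Hilbert design.

**Proposition 5.1 (One test row per stratum).** *Let $n=km$ with $k\ge2$ fixed. Cut the fixed Hilbert order into strata of size $k$, and let $\mathsf S$ take one test row from each. There is an absolute constant $c>0$ with the following properties.*

*(a) If the rows are selected independently and uniformly within strata, then $\liminf_{n\to\infty}\varepsilon_1(\mathsf S,\delta)\ge c/k^3$.*

*(b) For every selection rule, including rules that maximize separation, $\varepsilon_1(\mathsf S,\delta)\ge c\,n^{-1/4}$.*

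Part (a) concerns the design analyzed in Theorem 2.3 of Anonymous Authors (2026). It is consistent with that theorem, which treats fixed summaries. Table 1 collects the resulting rates.

**Table 1:** Lipschitz imbalance and assessment error for a fixed test fraction $1/k$ and fixed confidence.

| Splitter | Imbalance $V$ | Error $\varepsilon_1$ |
|---|---|---|
| Random | $O(n^{-1})$ | $\asymp n^{-1/2}$ |
| Randomized Hilbert | $O(n^{-1-2/d})$ | bounded away from zero |
| Unstratified audit: $K=1$, $M\asymp n^{1-2/d}$ | $O(n^{-1-2/d})$ | $O(n^{-1/2+1/d})$ |
| Tuned audit: $K\asymp n^{2/(d+2)}$, $M\asymp n^{d/(d+2)}$ | $O(n^{-1-2/d})$ | $\asymp n^{-1/2+1/(d+2)}$ |

By Theorem 2.1, no splitter with the imbalance of the last row has an error of smaller order.

## 6 CONCLUSION

For i.i.d. data and bounded losses, balance at the Hilbert rate is compatible with consistent assessment of every learner. Its cost is given by (1), and a coarse audit inside the test set attains it. The results do not cover dependent near-duplicates, which are a further motivation for separation rules. The lower bounds also do not apply to an evaluator who knows the learner or can retrain it. The tradeoff for such an evaluator remains open.

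## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Apart from textbook probability, the proofs rely on the properties of $h_d$ stated in section 4 and on the Fourier formula for the energy distance stated in appendix A.4.

## A PROOFS

### A.1 BALANCE: THEOREM 4.1(a)

Each row enters $A$ with probability $M/n$. It therefore enters $T$ with probability $M/n+(1-M/n)\rho'=\rho$. Hence $\mathbb E\Delta_\phi=0$ and

$$\mathbb E\Delta_\phi^2=\frac{\operatorname{Var}\big(\sum_{i\in T}\phi(D_i)\big)}{m^2(1-\rho)^2}\le\frac4{m^2}\operatorname{Var}\Big(\sum_{i\in T}\phi(D_i)\Big).\tag{6}$$

To treat both criteria together, let $\phi$ be a random function, independent of the split, with $\mathbb E\{\phi(x)-\phi(y)\}^2\le\|x-y\|^{2\alpha}$. Variances below are taken over the split and then averaged over $\phi$. Fixed members of $\mathcal H_\alpha$ are a special case. Lévy's Brownian motion is another, with $\alpha=1/2$, and it satisfies $\mathcal E(T,R)=2\,\mathbb E_\phi\Delta_\phi^2$.

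Call the range of $h_d$ on a set of rows its *span*. A variance is half the mean squared difference of two independent copies. By (3), the variance of $\phi$ under any distribution on a set of span $s$ is thus at most $\kappa s^\beta$, where $\kappa=2(d+3)$. If $r$ spans sum to at most one, concavity gives $\sum s^\beta\le r^{1-\beta}$.

*First stage.* Condition on the withheld rows. The blocks are sampled independently without replacement, and $b_j\le2M/K$. The conditional variance of $\sum_A\phi$ is therefore at most $2\kappa MK^{-\beta}$. Its conditional mean is $t^{-1}$ times the sum over the rows not withheld. Fewer than $t$ rows are withheld, so this mean has variance at most $\kappa/t$.

*Second stage.* Given $A$, the sequence $(Y_b)$ is a Markov chain. Suppose strata $b$ and $b+1$ share rank $i$, with overlaps $x$ and $y$. Then

$$Y_b\ \to\ \mathbf 1\{Y_b=i\}\ \to\ \mathbf 1\{Y_{b+1}=i\}\ \to\ Y_{b+1}$$

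is also a Markov chain. The two middle events are disjoint, and $x+y\le1/2$. Their squared correlation is

$$\frac{xy}{(1-x)(1-y)}\le\frac{xy}{1/2+xy}\le\frac19 .$$

Each step of the chain thus contracts centered functions in $L^2$ by a factor of at most $1/3$. Functions of $Y_b$ and $Y_{b'}$ consequently have correlation at most $3^{-|b-b'|}$. The variance of the second-stage sum is then at most twice the sum of the individual variances. The spans of the strata sum to at most one, so this is at most $2\kappa m^{1-\beta}$.

Finally, $\mathbb E(\sum_T\phi\mid A)$ equals $(1-\rho')\sum_A\phi$ plus a term that does not depend on $A$. Hence

$$\operatorname{Var}\Big(\sum_T\phi\Big)\le2\kappa MK^{-\beta}+\kappa/t+2\kappa m^{1-\beta}\le3\kappa\,(m^{1-\beta}+MK^{-\beta}).$$

Substituting in (6), and doubling for the energy distance, proves (4). □

### A.2 VALIDITY: THEOREM 4.1(b) AND (c)

We use the statistically equivalent blocks of Tukey (1947). Let $F$ be the distribution function of $h_d(D_1)$, and let $\zeta_i$ be the tie-breaking key of row $i$. With $X_i=h_d(D_i)$, put

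$$U_i=F(X_i-)+\zeta_i\{F(X_i)-F(X_i-)\}.$$

The pairs $(D_i,U_i)$ are i.i.d., and $U_i$ is uniform. Almost surely, $X_i=F^{-1}(U_i)$ and the algorithm sorts by $U_i$.

The first stage uses $n'=tM\ge n/2$ rows. For $j<K$, call the last row of block $j$ a *fence*, and let $W_j$ be its $U$-value. Put $W_0=0$, $W_K=1$, and $p_j=W_j-W_{j-1}$. Let $P_j$ be the law of a fresh row given that its $U$-value lies in $(W_{j-1},W_j)$. Then $P=\sum_jp_jP_j$.

Given the fences and the block membership of every row, the non-fence rows are independent, and those in block $j$ have law $P_j$. The index set $A$ is drawn using only block membership. Let $\mathcal F$ record:

- the fences, the block memberships, and the index set $A$;
- all rows outside $A$, with their keys;
- the randomness of the second stage and of the learner.

The fitted losses are $\mathcal F$-measurable. Given $\mathcal F$, the non-fence audit rows are still independent with laws $P_j$.

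Let $B$ be the number of fences in $A$. For the analysis, replace each of them by a fresh draw from the law $P_j$ of its block. For a fitted loss $\ell$, call the resulting audit average $\widetilde L$. Then

$$\widehat L-P\ell=(\widehat L-\widetilde L)+\Big(\widetilde L-\sum_j\frac{b_j}MP_j\ell\Big)+\sum_j\Big(\frac{b_j}M-p_j\Big)P_j\ell.\tag{7}$$

Put $u_1=\log(4J/\delta)$. We bound the three terms simultaneously for all $J$ losses.

*First term.* Its absolute value is at most $B/M$. The count $B$ is binomial with parameters $K-1$ and $1/t$. By Hoeffding's inequality and $K\le M$, with probability at least $1-\delta/4$,

$$B/M\le2K/n+\sqrt{u_1/(2M)}.$$

*Second term.* Given $\mathcal F$, it is a centered average of $M$ independent variables in $[0,1]$. With probability at least $1-\delta/2$, its absolute value is at most $\sqrt{u_1/(2M)}$ for all $J$ losses.

*Third term.* Its absolute value is at most $\max_S\sum_{j\in S}(p_j-b_j/M)$, where $S$ ranges over sets of blocks. The vector $(p_j)$ is Dirichlet with parameters $tb_1,\dots,tb_{K-1},tb_K+1$. For a nonempty proper set $S$, put $a=t\sum_{j\in S}b_j$. Then $\sum_{j\in S}p_j$ has the law of the $a$-th or $(a+1)$-th order statistic of $n'$ uniforms. For $0<x\le1-a/n'$,

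$$\mathbb P\Big(\sum_{j\in S}p_j>\frac a{n'}+x\Big)\le\mathbb P\{\operatorname{Bin}(n',a/n'+x)\le a\}\le e^{-2n'x^2}\le e^{-nx^2}.$$

The probability is zero for larger $x$. A union bound over $2^K$ sets bounds the third term by $\sqrt{(K+u_1)/n}$, with probability at least $1-\delta/4$.

Adding these bounds and using $K\le M\le n/2$ proves (5).

The argument allows rows with further coordinates. It uses the second stage only through the $\mathcal F$-measurability of $R$. For a data-dependent ordering, run the experiment on the same data once for each of the $G$ candidates. Failure for the chosen ordering implies failure in one of these experiments, so a union bound proves the last claim of (c). □

### A.3 IMITATION: LEMMA 3.1

We prove $\varepsilon_J(\mathsf S,\delta)\ge c_\psi\sigma/4$ for $J\ge2$ and $\delta\le1/10$. This suffices for $J=1$. Indeed, estimating two risks and choosing the smaller gives $\varepsilon_2(\mathsf S,2\delta)\le2\varepsilon_1(\mathsf S,\delta)$, and the two problems have the same $u$.

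Draw $\theta$ uniformly. Let $\mathcal V$ record the data and the splitter's randomness. For $x\in\mathbb R^K$, let $Q_x(w)\propto e^{\langle x,w\rangle}$ on $\{\pm1\}^K$. Since

$$1+\sigma\theta_j\psi_j=(1-\sigma^2\psi_j^2)^{1/2}e^{\theta_j\lambda_j},$$

the law of $\theta$ given $\mathcal V$ is $Q_\Lambda$. The histogram learner draws from $Q_{\Lambda'}$. The log-partition function of each coordinate is $\log(2\cosh x)$, whose second derivative is at most one. Taking second differences gives

$$\sum_w\frac{Q_\Lambda(w)^2}{Q_{\Lambda'}(w)}\le e^{\|\Lambda-\Lambda'\|^2},\qquad\sum_w\sqrt{Q_\Lambda(w)Q_{\Lambda'}(w)}\ge e^{-\|\Lambda-\Lambda'\|^2/8}.\tag{8}$$

*A good event.* We have $|\lambda_j|\le\frac43\sigma|\psi_j|$, $c_\psi\le1$, and $\int\lambda_j\,d\mu=0$ by symmetry. Hence $P_\theta\lambda_j^2\le3\sigma^2/K$ and $|P_\theta\lambda_j|\le\frac43\sigma^2/K$. With $s=n\sigma^2/K\le1/5000$,

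$$\mathbb E\|\Lambda\|^2\le K(3s+2s^2)\le K/1280 .$$

By Markov's inequality, the $\mathcal V$-measurable event

$$\mathcal G=\{\|\Lambda\|^2\le K/64,\ \ \|\Lambda-\Lambda'\|^2\le u/4\}$$

has probability at least $0.9$. On $\mathcal G$ we have $\|\Lambda'\|\le\sqrt K/4$.

*The risk gap.* From (2),

$$P_\theta\ell_w=\frac12-\frac{c_\psi\sigma}{2K}\langle w,\theta\rangle .$$

Let $w$ be a draw of the histogram learner. On $\mathcal G$, the mean of $\langle w,\theta\rangle$ given $(\mathcal V,\theta)$ is at most $\sqrt K\|\Lambda'\|\le K/4$. Hoeffding's inequality gives $\langle w,\theta\rangle\le K/2$ except with probability $e^{-K/32}$. Thus, on $\mathcal G$ and outside an event of probability $Je^{-K/32}\le\delta/20$, each of up to $J$ such draws has risk at least $P_\theta\ell_\theta+c_\psi\sigma/4$.

*The case $J\ge1/\delta$.* Offer the fixed model $\ell_\theta$ at a uniformly random position, and offer independent histogram draws at the other positions. Given $\mathcal V$, let $\mathbb Q_i$ be the law of the list when the fixed model is at position $i$. Let $\mathbb Q_0=Q_{\Lambda'}^{\otimes J}$. On $\mathcal G$, (8) and the Cauchy–Schwarz inequality give

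$$\frac1J\sum_i\mathbb Q_i(\widehat\jmath=i)\le\frac1J\sum_i\big\{e^{u/4}\,\mathbb Q_0(\widehat\jmath=i)\big\}^{1/2}\le(e^{u/4}/J)^{1/2}\le J^{-1/4}<0.57 .$$

Here we used $u\le2\log J$ and $J\ge10$. The probability that $\mathcal G$ occurs and the fixed model is missed therefore exceeds $0.38>1.1\delta$.

*The case $J<1/\delta$.* Offer $\ell_\theta$ and one histogram draw in random order. Fill the remaining positions with the constant loss $1$, whose excess risk is at least $1/2$. On $\mathcal G$, the two possible laws of the list have Hellinger affinity at least $e^{-u/16}$, by (8). Le Cam's inequality $\sum\min(p,q)\ge\frac12(\sum\sqrt{pq})^2$ bounds the conditional probability of missing the fixed model below by

$$\tfrac14e^{-u/8}\ge\tfrac14\delta^{1/4}.$$

The probability that $\mathcal G$ occurs and the fixed model is missed is at least $0.225\,\delta^{1/4}>1.1\delta$.

In both cases the selection error is at least $c_\psi\sigma/4$ with probability greater than $\delta$. This is an average over $\theta$ and the position. It therefore holds for some fixed values of both, and these specify a distribution and a learner. □

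### A.4 THE TRADEOFF: THEOREM 2.1

Put

$$N=m^2v/C_d,\qquad\xi=n^{-1}(nu/N)^{1/(1+\beta)},\qquad\epsilon^2=u/m+\xi .$$

We must show $\varepsilon_J^*\asymp\min\{1,\epsilon\}$. Both directions use the identity

$$\xi\,(n\xi)^\beta N=u.\tag{9}$$

**Upper bound.** Here $N\ge m^{1-\beta}$. By (4), Algorithm 1 meets the budget whenever $MK^{-\beta}\le N$. If $\epsilon>1$, take $t=n$ and $K=1$, and use the trivial error bound of one. Otherwise set

$$M_0=\lfloor u/\epsilon^2\rfloor,\qquad t=\lceil n/M_0\rceil,\qquad M=\lfloor n/t\rfloor,\qquad K=\lceil(M/N)^{1/\beta}\rceil.\tag{10}$$

Then $1\le M_0\le m$ and $u/(8\epsilon^2)\le M\le M_0$. Since $N\ge M^{1-\beta}$, we have $K\le M$. Also $MK^{-\beta}\le N$ by construction. Since $M\le u/\xi$, identity (9) gives $K\le1+n\xi$. The right side of (5) is therefore at most an absolute constant times $\epsilon$. Minimizing the audit loss has selection error at most twice that bound.

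**Lower bound.** Constants in this part depend only on $d$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$, that is odd under $x_1\mapsto1-x_1$. For $K$ a $d$-th power, let $\psi_1,\dots,\psi_K$ be its copies on the grid cubes of side $K^{-1/d}$. Let $\mu$ be Lebesgue measure. Then $c_\psi=\int\psi^2$.

*The term $u/m$.* Take $K\ge\max\{5000n^2,64u\}$ and $\Lambda'_j=\sum_{i\in R}\lambda_j(D_i)$. Every cube has $P_\theta$-mass $1/K$. The expected number of ordered pairs of distinct rows in a common cube is thus at most one. For every splitter,

$$\mathbb E_\theta\|\Lambda-\Lambda'\|^2\le\tfrac{16}9\sigma^2(m+1)\le4m\sigma^2 .$$

Lemma 3.1 with $\sigma^2=\min\{1/4,\,u/(320m)\}$ gives $\varepsilon_J^2\ge c\min\{1,u/m\}$.

*The term $\xi$.* Now take $\Lambda'_j=\frac n{n-m}\sum_{i\in R}\lambda_j(D_i)$, so that $\Lambda_j-\Lambda'_j=m\Delta_{\lambda_j}$. We claim that $V(\mathsf S)\le v$ implies

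$$\mathbb E_\theta\|\Lambda-\Lambda'\|^2=m^2\sum_j\mathbb E_\theta\Delta_{\lambda_j}^2\le C\sigma^2K^\beta N.\tag{11}$$

Under (H), let $\omega_j$ be independent uniform signs. The function $\phi=\sum_j\omega_j\lambda_j$ is bounded by $C\sigma$ and is $C\sigma K^{1/d}$-Lipschitz. Its $\alpha$-Hölder constant is therefore at most $C\sigma K^{\alpha/d}$. Since $\mathbb E_\omega\Delta_\phi^2=\sum_j\Delta_{\lambda_j}^2$, this proves (11).

Under (E), we use the formula $\mathcal E(T,R)=c_d\int|\widehat\nu(z)|^2\|z\|^{-d-1}dz$, with $c_d>0$ (Székely & Rizzo, 2013). For smooth compactly supported $f$, Fourier inversion and two applications of the Cauchy–Schwarz inequality give

$$\Delta_f^2\le C\,\mathcal E\int|\widehat f(z)|^2\|z\|^{d+1}dz\le C\,\mathcal E\,\|f\|_{L^2}\|\nabla^{d+1}f\|_{L^2}.$$

Take $f=\sum_ja_j\lambda_j$ with $\|a\|=1$. By disjointness and scaling, the two norms are at most $C\sigma K^{-1/2}$ and $C\sigma K^{1/2+1/d}$. Maximizing over $a$ gives $\sum_j\Delta_{\lambda_j}^2\le C\sigma^2K^{1/d}\mathcal E$, which again proves (11).

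If $n\xi<64u$, then $\xi\le32u/m$ and the first lower bound suffices. Otherwise choose a $d$-th power $K\in[n\xi,2^dn\xi]$ and put $\sigma^2=c\min\{1,\xi\}$. By (9) and (11), all conditions of Lemma 3.1 hold for small enough $c$. Hence $\varepsilon_J^2\ge c'\min\{1,\xi\}$. □

### A.5 LIPSCHITZ LOSSES: THEOREM 2.3

Here $\beta=2/d$ and $N=m\eta$. With constants depending on $d,\rho_0,J,\delta$,

$$n\xi\asymp\eta^{-d/(d+2)},\qquad\epsilon^2\asymp\xi\lesssim n^{-d/(d+2)}.$$

The claimed rate is $(n\xi)^{-1/d}\sqrt\xi$.

**Lower bound.** Take the smallest $d$-th power $K\ge\max\{n\xi,64u\}$, so that $K\asymp n\xi$. Put $\sigma^2=c\xi$. Lemma 3.1 applies by (9) and (11). Multiply all losses in its proof by $c'K^{-1/d}$, which makes them 1-Lipschitz for small $c'$. The evaluator's information is unchanged, and the risk gap becomes of order $K^{-1/d}\sqrt\xi$.

**Upper bound.** We may assume $n$ is large enough that $\epsilon\le1$. The choice (10) then gives $M\asymp1/\xi$ and $K\asymp n\xi$. We bound the mean absolute value of each term in (7).

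Let $s_j=F^{-1}(W_j)-F^{-1}(W_{j-1})$, with $F^{-1}(0)=0$, so that $\sum_js_j\le1$. By (3), $P_j$ and the fence of block $j$ are carried by a set of diameter at most $Cs_j^{1/d}$. Each fence enters $A$ with probability $1/t$. The first term thus contributes at most

$$\frac C{tM}\,\mathbb E\sum_js_j^{1/d}\le\frac{CK^{1-1/d}}n .$$

The second term has conditional variance at most $CM^{-2}\sum_jb_js_j^{2/d}\le CK^{-2/d}/M$.

For the third term, repeatedly bisect the list of blocks, leaving single blocks unchanged. This gives nested partitions $\mathcal P_0,\dots,\mathcal P_{r_*}$ into runs of consecutive blocks, with $|\mathcal P_r|\le2^r$ and $r_*=\lceil\log_2K\rceil$. For a run $g$, let $g^+$ be its parent, and put

$$e_g=\sum_{j\in g}(b_j/M-p_j),\qquad\bar\ell_g=\frac{\sum_{j\in g}p_jP_j\ell}{\sum_{j\in g}p_j}.$$

The root has $e_g=0$, so the third term telescopes to

$$\sum_{r=1}^{r_*}\ \sum_{g\in\mathcal P_r}e_g\,(\bar\ell_g-\bar\ell_{g^+}).$$

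If run $g$ has $a\ge2$ rows, the order-statistic law in appendix A.2 gives $\mathbb Ee_g^2\le(a+2)/n'^2\le2a/n'^2$. Hence $\mathbb E\sum_{g\in\mathcal P_r}e_g^2\le4/n$. Each parent has at most two children. By (3) and concavity, every 1-Lipschitz $\ell$ therefore satisfies

$$\sum_{g\in\mathcal P_r}(\bar\ell_g-\bar\ell_{g^+})^2\le C\,2^{r(1-2/d)} .$$

Apply the Cauchy–Schwarz inequality at each level and sum the geometric series, which increases because $d\ge3$. The third term contributes at most $CK^{1/2-1/d}/\sqrt n$. Altogether,

$$\mathbb E|\widehat L-P\ell|\le CK^{-1/d}\big(M^{-1/2}+\sqrt{K/n}\big)\le C(n\xi)^{-1/d}\sqrt\xi .$$

Markov's inequality and a union bound over the $J$ losses finish the proof. □

### A.6 ONE TEST ROW PER STRATUM: PROPOSITION 5.1

**Part (a).** We match moments, as in lower bounds for functional estimation (Wu & Yang, 2016). Cut $[0,1]$ into $n$ equal intervals, and let the cells $I_1,\dots,I_n$ be their preimages under $h_d$. Draw $p$ uniformly from the simplex and set $P=\sum_jp_j\operatorname{Unif}(I_j)$. Let $N_j$ be the number of rows in $I_j$, and let $\mathcal V$ record the data and the splitter's randomness.

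Given $\mathcal V$, the vector $p$ is Dirichlet with parameters $N_j+1$. Let $\Gamma$ be an independent $\operatorname{Gamma}(2n)$ variable. Then the variables $G_j=\Gamma p_j$ are conditionally independent, with laws $\operatorname{Gamma}(N_j+1)$.

Let $q$ be the cubic Legendre polynomial on $[0,1]$ with $q(1)=1$, and put $\chi(g)=e^{g-1}q(g)\mathbf 1\{g\le1\}$. Then $|\chi|\le1$, and

$$\int_0^\infty\chi(g)g^ie^{-g}dg=0\quad(i=0,1,2),\qquad c_0:=\tfrac12\int_0^\infty\chi(g)g^3e^{-g}dg>0 .$$

For $s\in\{\pm1\}$, define a learner with $p$ built in. It draws $\Gamma$, and then draws independent signs $w_j$ with means

$$s\,\chi(G_j)\,\mathbf 1\{I_j\text{ contains no training row}\}.$$

It returns the loss equal to $(1+w_j)/2$ on $I_j$.

No three consecutive ranks are all in $T$, so a cell without training rows has $N_j\le2$. The three vanishing moments imply that $w$ is uniform given $\mathcal V$, for both values of $s$. The evaluator's input therefore has the same law in the two cases.

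The risk is $\frac12+(2\Gamma)^{-1}\sum_jw_jG_j$. Let $B_2$ count the cells containing exactly two rows, both in $T$. Given $\mathcal V$, the sum $\sum_jw_jG_j$ has mean $sc_0B_2$. Its conditional variance is at most $\sum_j(N_j+1)(N_j+2)$, which has expectation at most $8n$. Since $\Gamma/(2n)\to1$ in probability,

$$P\ell=\tfrac12+\frac{sc_0B_2}{4n}+o_{\mathbb P}(1).$$

It remains to find $B_2$. Under the prior, $(N_j)$ is uniform over the nonnegative integer vectors with sum $n$. Equivalently, the $n$ sorted rows and the $n-1$ cell boundaries are uniformly interleaved. For fixed $r$, the probability that $r$ specified gaps between consecutive rows contain no boundary is

$$\binom{2n-1-r}{n-1}\Big/\binom{2n-1}{n-1}\ \longrightarrow\ 2^{-r}.$$

A cell counted by $B_2$ must consist of ranks $bk$ and $bk+1$ for some $1\le b<m$. For a given $b$, this prescribes the status of three gaps and two independent selections, so its probability tends to $1/(8k^2)$. For nonadjacent values of $b$, the gaps and selections are disjoint, and the covariances tend to zero uniformly. Thus $B_2/m\to1/(8k^2)$ in probability.

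The risk therefore tends to $\frac12+sc_0/(32k^3)$. An evaluator with a fixed error below $c_0/(32k^3)$ would recover $s$ with probability $1-\delta-o(1)$ in both cases. This is impossible because its input has the same law in both.

**Part (b).** It suffices to take $\delta=1/20$. Cut the Hilbert index into $2K$ equal intervals, with cells $I_1,\dots,I_{2K}$, and put $\psi_j=\mathbf 1_{I_{2j-1}}-\mathbf 1_{I_{2j}}$. Then $c_\psi=1$ under Lebesgue measure.

A cell meets at most two strata partially. Whatever the selection rule, its test count therefore differs from $\rho$ times its total count by at most two. With $\Lambda'_j=\frac n{n-m}\sum_{i\in R}\lambda_j(D_i)$, it follows that

$$|\Lambda_j-\Lambda'_j|\le\frac{4\operatorname{artanh}\sigma}{1-\rho}\le11\sigma .$$

Lemma 3.1 now applies with $K=\lceil\max\{\sqrt n,64u\}\rceil$ and $\sigma^2=c/\sqrt n$, for a small absolute constant $c$. □
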